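\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Spherical Harmonics and Square Ranks in Semidefinite Angular Synchronization on Small-World Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In angular synchronization one estimates $n$ angles from measurements of their pairwise offsets, many of which may be uniformly distributed outliers. The semidefinite relaxation of this problem is usually studied when its solution has rank one. We ask what the solution is when it does not, in the model where the good measurements are exact and the outliers sit on uniformly random pairs. Suppose that the graph of good measurements is nearly regular of degree $g$, and that the ratio $\kappa$ of bad to good measurements satisfies $1\ll\kappa\ll g$, all with polylogarithmic margins. We prove that the solution is then close in mean square to that of a deterministic program in which the outliers are replaced by a Frobenius norm penalty. The deterministic solution is the true rank-one matrix if and only if $\kappa$ is at most the Laplacian spectral gap of the good graph. For the small-world graph on the sphere, with degree $n^{1/3+\alpha}\le d\le n^{1-\alpha}$ for a fixed $\alpha>0$ and with a proportion $p$ of good edges, we determine the rank exactly. If $\sqrt{(1-p)n}/(pd)$ has a limit strictly between $k(k-1)/2$ and $k(k+1)/2$, then with probability tending to one the solution is unique and has rank $k^2$. Its range is asymptotically spanned by the spherical harmonics of degree less than $k$, modulated by the true phases. The rank therefore passes through the values $1,4,9,\ldots$, and from rank $4$ on the solution reveals the hidden positions of the vertices as well as the angles.
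\end{abstract}

\section{Introduction}
\label{sec:intro}

Angular synchronization is the task of recovering angles $\theta_1,\ldots,\theta_n$, up to a common shift, from noisy measurements of some of the offsets $\theta_i-\theta_j$. We work in the outlier model of Singer \cite[Section 4.2]{Singer}. A graph of $m_{good}$ good edges is given, and $m_{bad}$ distinct bad edges are drawn uniformly from the remaining pairs. The data is a Hermitian matrix $H$ with
\begin{equation}
\label{model}
H_{ij}=\left\{\begin{array}{ll}
e^{\imath(\theta_i-\theta_j)} & \mbox{on good edges},\\
\mbox{uniform on the unit circle} & \mbox{on bad edges, independently},\\
0 & \mbox{elsewhere}.
\end{array}\right.
\end{equation}
We are not told which edges are good. Two estimators were proposed in \cite{Singer}. One takes the phases of the top eigenvector of $H$. The other takes the phases of the top eigenvector of a solution to the semidefinite program (SDP)
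\begin{equation}
\label{sdp}
\max\ \tr(H\Theta)\quad\mbox{subject to}\quad \Theta\succeq0,\quad \Theta_{ii}=1 .
\end{equation}
For a connected graph without outliers the solution is $zz^*$, where $z_i=e^{\imath\theta_i}$. The relaxation is called tight when its solution has rank one.

Sufficient conditions for tightness have been studied at length \cite{BBS,ZB,MB}. The experiments of \cite{Singer}, however, contain an observation that these conditions do not address. On a small-world graph with $n=200$, the solver returned matrices of ranks $1,1,3,3,4,5$ as the proportion of outliers was increased. The relaxation lost tightness while the angles were still well estimated, and yet it acquired only a few new eigenvectors. What are these eigenvectors, and how many of them are there?

One might expect them to be noise. We show that they are asymptotically determined by the good graph and the number of outliers. Let $L$ be the Laplacian of the good graph, let $\Delta$ be its second smallest eigenvalue, and put
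$$g=\frac{2m_{good}}{n},\qquad \kappa=\frac{m_{bad}}{m_{good}},\qquad Z=\operatorname{diag}(z).$$
Consider the strictly convex {\em penalized program}
\begin{equation}
\label{pen}
\min\ \tr(LY)+\frac{\kappa}{2n}\|Y\|_F^2\quad\mbox{subject to}\quad Y\succeq0,\quad Y_{ii}=1 .
\end{equation}

\begin{theorem}
\label{thm:general}
Let $0<\delta<1$. Suppose that all degrees of the good graph lie in $[(1-\delta)g,(1+\delta)g]$ and that $\delta^{-2}\le\kappa\le\delta^2g$. If $Y$ is the solution of (\ref{pen}), then
$$\EE\,\sup_\Theta\ \frac1{n^2}\|\Theta-ZYZ^*\|_F^2\le C(\log n)^C\delta^{1/2},$$
where the supremum is over the solutions of (\ref{sdp}) and $C$ is an absolute constant.
\end{theorem}

No geometry or expansion is assumed. We will see that $ZYZ^*=zz^*$ if and only if
\begin{equation}
\label{threshold}
\frac{m_{bad}}{m_{good}}\le\Delta .
\end{equation}

A mean square estimate does not determine the rank. We find the rank exactly in the small-world model of \cite{Singer}. Draw independent uniform points $\beta_1,\ldots,\beta_n$ on the sphere $S^2$, and join $i$ to $j$ in a neighborhood graph $G_0$ when $\langle\beta_i,\beta_j\rangle>1-2d/n$. The degrees are then about $d$. Each edge of $G_0$ is kept as a good edge with probability $p$, independently. The others are replaced by the same number of bad edges, drawn as in (\ref{model}). The points are not observed. The relevant parameter, which approximates $\kappa/\Delta$, is
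\begin{equation}
\label{tau}
\tau=\frac{(1-p)n}{p^2d^2}.
\end{equation}
Define a level $s$, weights $w_l$ and a polynomial $K_\tau$ by
\begin{equation}
\label{weights}
w_l=\frac1\tau\left(s-\tbinom{l+1}{2}\right)_+,\qquad \sum_{l\ge0}(2l+1)w_l=1,\qquad K_\tau=\sum_{l\ge0}(2l+1)w_lP_l,
\end{equation}
where $P_l$ are the Legendre polynomials. For $\tau=0$ we set $s=0$, $w_0=1$ and $K_0=1$.

\begin{theorem}
\label{thm:sphere}
Fix $\alpha>0$ and an integer $k\ge1$. In the small-world model, suppose that $n^{1/3+\alpha}\le d\le n^{1-\alpha}$ and that $\tau\to\tau_*$ as $n\to\infty$, where
$$\binom k2<\sqrt{\tau_*}<\binom{k+1}2 .$$
For $k=1$ we also allow $\tau_*=0$. With probability tending to one, the SDP (\ref{sdp}) has a unique solution $\Theta$, its rank is exactly $k^2$, and
\begin{equation}
\label{shape}
\frac1{n^2}\sum_{i,j}\left|\Theta_{ij}-e^{\imath(\theta_i-\theta_j)}K_\tau(\langle\beta_i,\beta_j\rangle)\right|^2=o(1).
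\end{equation}
\end{theorem}

Thus tightness is lost at $\tau=1$, and the rank is $4$, $9$, $16$ on the successive intervals with endpoints $1,9,36,100$.

Section \ref{sec:pen} explains where the penalized program comes from and solves it for symmetric graphs. In Section \ref{sec:cert} we use matrix concentration to construct an approximate dual certificate. Theorem \ref{thm:general} is proved in Section \ref{sec:general}, where we also compare the SDP with the eigenvector method. In Section \ref{sec:sphere} we prove Theorem \ref{thm:sphere} and show how to read the angles and the points off $\Theta$. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:summary} is a summary.

\section{The Penalized Program}
\label{sec:pen}

Conjugation by $Z$ preserves both the law of the outliers and the constraints, so from now on all angles are zero. Then $H=A+W$, where $A$ is the adjacency matrix of the good graph and $W$ holds the outliers. We have $L=D-A$, where $D$ is the diagonal matrix of the good degrees $D_i$. The bad graph has adjacency matrix $B$, degrees $b_i$ and average degree $b=\kappa g$. We write $J=\one\one^T$ for the all-ones matrix. For matrices $f,f'$ of equal size, $f_i$ is the $i$'th row and $\langle f,f'\rangle=\re\tr(f^*f')$. A feasible matrix is written as $X=xx^*$, where $x$ has unit rows. Solving (\ref{sdp}) amounts to minimizing $\langle x,(L-W)x\rangle$.

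The following heuristic is not used in the proofs, but it guides them. Let $y$ have unit rows that vary slowly along the good graph, and move each $y_i$ by a small tangent vector $u_i$. The good edges charge about $g|u_i|^2$ for this, while the bad edges pay back $2\langle u_i,(Wy)_i\rangle$. The best choice of $u_i$ gains $1/g$ times the squared length of the tangential part of $(Wy)_i$. The expected gain is
$$\frac1g\sum_jB_{ij}\left(1-\tfrac12|Y_{ij}|^2\right),\qquad Y=yy^* .$$
An outlier is therefore worth twice as much between orthogonal vectors as between parallel ones. Summing over $i$ and replacing $B$ by $\frac bnJ$ gives (\ref{pen}), up to an additive constant.

The solution $Y$ of (\ref{pen}) is unique. It is real, since $\bar Y$ is also a solution. By convex duality, a feasible $Y$ is the solution if and only if there is a real diagonal matrix $\mu$ such that
\begin{equation}
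\label{T}
T=L+\frac\kappa nY-\mu
\end{equation}
satisfies $T\succeq0$ and $TY=0$. In that case $\mu_i=(LY)_{ii}+\frac\kappa n(Y^2)_{ii}\ge0$, and $Y\preceq nI$ gives
\begin{equation}
\label{mu}
0\preceq\mu\preceq L+\kappa I.
\end{equation}
For $Y=J$ the multiplier must be $\mu=\kappa I$. The condition $T\succeq0$ then reads $L\succeq\kappa(I-J/n)$, which is (\ref{threshold}).

If the good graph is vertex-transitive, every function of $L$ has a constant diagonal, and the solution is
\begin{equation}
\label{water}
Y=\frac n\kappa(\lambda I-L)_+,\qquad\mbox{where}\quad\tr(\lambda I-L)_+=\kappa .
\end{equation}
Indeed, $\mu=\lambda I$ gives $T=(L-\lambda I)_+$. As outliers are added, the level $\lambda$ rises and the eigenspaces of $L$ enter $Y$ one after another. The overlap with the truth is $\one^TY\one/n^2=\lambda/\kappa$, which is at most $(1+\Delta/\kappa)/2$.

On the sphere, the low eigenvalues of $L$ are close to $\binom{l+1}2\Delta$, with multiplicities $2l+1$. This turns (\ref{water}) into (\ref{weights}). Since
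$$\sum_{l<k}(2l+1)\left[\binom{k+1}2-\binom{l+1}2\right]=\binom{k+1}2^2,$$
we have $\binom k2<s<\binom{k+1}2$ exactly when $\binom k2<\sqrt\tau<\binom{k+1}2$. The harmonics that are present are then those of degree less than $k$, and there are $k^2$ of them.

\section{Random matrix analysis of the dual certificate}
\label{sec:cert}

We write $u\lesssim v$ for $u\le C(\log n)^Cv$, and $\Ot(v)$ for a quantity whose absolute value is $\lesssim v$. The positive constants $C,c$ may change from line to line. ``With high probability'' means with probability $1-O(n^{-10})$. The operator norm is $\|\cdot\|$, and $\|F\|_\row=\max_i|F_i|$.

\subsection{Assumptions and concentration}
To treat both theorems together we introduce a scale $\omega>0$, and put
$$M=L+\omega I,\qquad Q=L/g,\qquad P=I-Q,\qquad\sigma=\sqrt{\omega g}.$$
The matrix $P$ is essentially the average over good neighbors. We use the norms
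$$\|f\|_M^2=\langle f,Mf\rangle,\qquad [F]=\|M^{-1/2}FM^{-1/2}\| .$$
In this section the good graph and $m_{bad}$ are fixed, and we assume
\begin{equation}
\label{A1}
\max_iD_i\le2g,\qquad\kappa\le\omega\le\delta^2g,\qquad\sigma\ge\delta^{-1},\qquad g\le\delta^2n,
\end{equation}
\begin{equation}
\label{A2}
\|PM^{-1/2}\|_\row\lesssim\delta g^{-1/2}.
\end{equation}
These imply $b\le\sigma^2$, $\sigma\le\delta g$, $\omega\le\delta\sigma$ and $\delta\ge n^{-1/4}$. We also assume that $n$ is large and that $\delta\le(\log n)^{-C_0}$, with $C_0$ so large that each of the finitely many quantities $\Ot(\delta^{1/2})$ below is $o(1)$.

Since $0\preceq L\preceq4gI$, we have
\begin{equation}
\label{basic}
\|P\|\le3,\quad\|M\|\le5g,\quad\|QM^{-1/2}\|\le2g^{-1/2}\le2\delta\omega^{-1/2},\quad\|P\|_\row\lesssim\delta .
\end{equation}
The identity $F=PFP+QF+PFQ$ then gives, for every matrix $F$,
\begin{equation}
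\label{reduce}
\omega[F]\le\|PFP\|+C\delta\|F\| .
\end{equation}

Fix a diagonal matrix $\mu$ with $0\preceq\mu\preceq M$. Then $\|\mu\|\le5g$ and $\tr\mu=\one^T\mu\one\le\omega n$. With high probability,
\begin{equation}
\label{bad}
\max_ib_i\lesssim\sigma^2,\qquad\Big\|B-\frac bnJ\Big\|\lesssim\delta\sigma^2,\qquad\max_i\sum_jB_{ij}\mu_j\lesssim\delta^2\sigma^2g .
\end{equation}
To see this, note that $\EE B=\frac b{n-1-g}(J-I-A)$ is within $C\delta^2b$ of $\frac bnJ$ in norm. The scalar and matrix Bernstein inequalities \cite[Theorem 1.4]{Tropp} remain valid for sampling without replacement \cite{Hoeffding,GN}. They give $b_i\lesssim b+1$, $\|B-\EE B\|\lesssim\sqrt b+1$ and $\sum_jB_{ij}\mu_j\lesssim b\omega+g$, and (\ref{bad}) follows from (\ref{A1}).

We now condition on a bad graph satisfying (\ref{bad}), so that only the phases are random. We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} in its rectangular form. Let $\Xi_e$ be independent centered matrices with at most $n$ rows and columns, and suppose that $\Xi_e\Xi_e^*\preceq\Sigma_e$ and $\Xi_e^*\Xi_e\preceq\Sigma_e'$ for fixed $\Sigma_e,\Sigma_e'$. Then with high probability
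\begin{equation}
\label{hoeff}
\Big\|\sum_e\Xi_e\Big\|^2\lesssim\Big\|\sum_e\Sigma_e\Big\|+\Big\|\sum_e\Sigma'_e\Big\| .
\end{equation}
In particular, suppose that $e$ ranges over the bad edges, and that $\Xi_e$ has bounded norm and is supported on the $2\times2$ block of $e$. Then for fixed $F,G$,
\begin{equation}
\label{block}
\Big\|F^*\sum_e\Xi_e\,G\Big\|\lesssim\sigma\left(\|F\|\,\|G\|_\row+\|F\|_\row\|G\|\right).
\end{equation}
Indeed, if $I_e$ is the coordinate projection onto $e$, then $F^*\Xi_eGG^*\Xi_e^*F\preceq C\|G\|_\row^2F^*I_eF$ and $\sum_eI_e=\operatorname{diag}(b_i)$. The other product is bounded in the same way.

\subsection{The certificate}
Fix a real matrix $y$ with $n$ rows, each of norm at most one, and at most $n$ columns. Let $Y=yy^T$, and define $T$ by (\ref{T}). Define the diagonal matrices
$$a_i=\re(WY)_{ii},\qquad\nu_i=\frac1g\sum_jB_{ij}\left(1+\tfrac12Y_{ij}^2\right),$$
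and put
\begin{equation}
\label{S0}
V=W-a,\qquad U=I+V/g,\qquad S_0=L-V+\nu-\mu .
\end{equation}
The matrix $S_0$ differs from $-H$ only on the diagonal, as a dual certificate must. The map $U$ carries out the small displacement described in Section \ref{sec:pen}. It transforms $S_0$ into the deterministic matrix $T$.

\begin{lemma}
\label{lem:conj}
With high probability, $[US_0U-T]\lesssim\delta$. Moreover, $\|U-I\|\lesssim\delta$, and $\|U^{\pm1}f\|_M\lesssim\|f\|_M$ for all $f$.
\end{lemma}

\begin{proof}
We have $V=\sum_eV_e$, where for a bad edge $e=\{i,j\}$ the matrix $V_e$ has off-diagonal entries $W_{ij},W_{ji}$ and two diagonal entries $-Y_{ij}\re W_{ij}$. By (\ref{block}), (\ref{basic}) and (\ref{A2}),
\begin{equation}
\label{first}
\|V\|\lesssim\sigma,\qquad\|PVP\|\lesssim\delta\sigma,\qquad[PVP]\lesssim\delta,
\end{equation}
and the same bounds hold for $W$. Row $i$ of $V$ involves only $b_i$ edges, so (\ref{hoeff}) gives
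\begin{equation}
\label{rows}
\|a\|\lesssim\sigma,\qquad\|Vy\|_\row\lesssim\sigma,\qquad\|VP\|_\row\lesssim\delta\sigma .
\end{equation}
In particular $\|U^{\pm1}-I\|\lesssim\sigma/g\le\delta$. Together with $\|M\|\le5g$ this gives $\|(U^{\pm1}-I)f\|_M\lesssim\sqrt\omega\|f\|_F$, which proves the last two claims.

Next we show that
\begin{equation}
\label{second}
\|P(V^2-\EE V^2)P\|\lesssim\delta\sigma^2 .
\end{equation}
The sum $\sum_eP(V_e^2-\EE V_e^2)P$ has norm $\lesssim\delta\sigma$ by (\ref{block}). For the terms with $e\ne e'$ we use the decoupling theorem of \cite{dlPMS}. It says that the tail of the norm of a U-statistic of order two is bounded, up to absolute constants, by the tail obtained when the second argument is taken from an independent copy. It is therefore enough to bound $PVV'P-\sum_ePV_eV_e'P$, where $V'$ is an independent copy of $V$. The last sum is again $\lesssim\delta\sigma$ in norm. Conditioning on $V'$ and applying (\ref{block}) with $F=P$ and $G=V'P$ gives $\|PVV'P\|\lesssim\delta\sigma^2$, by (\ref{first}) and (\ref{rows}). This proves (\ref{second}).

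The expectation is explicit. We have $\EE W^2=\operatorname{diag}(b_i)$, $\EE a_i^2=\frac12\sum_jB_{ij}Y_{ij}^2$ and $\EE W_{ij}a_j=\frac12B_{ij}Y_{ij}$. Hence
$$\EE V^2=g\nu-B\circ Y,$$
where $\circ$ is the entrywise product. Entrywise multiplication by a positive semidefinite matrix with diagonal at most one does not increase the operator norm. So (\ref{bad}) gives $\|B\circ Y/g-\frac\kappa nY\|\lesssim\delta\omega$ and $\|\EE V^2\|\lesssim\sigma^2$. With (\ref{reduce}) and (\ref{second}) we obtain
\begin{equation}
\label{Vsq}
\Big[V^2/g-\nu+\frac\kappa nY\Big]\lesssim\delta .
\end{equation}

Multiplying out, and using $QV+VQ-V=QVQ-PVP$, we find
$$U(L-V)U=L-\frac{V^2}g+QVQ-PVP-\frac{VPV}g-\frac{V^3}{g^2}.$$
Each of the last four terms is $\Ot(\delta)$ in the norm $[\cdot]$. For $QVQ$ this follows from $[QVQ]\le4\|V\|/g$, and for $PVP$ it is (\ref{first}). For the third term, apply (\ref{reduce}) with $\|VPV\|\lesssim\sigma^2$ and $\|PVPVP\|\le\|PVP\|\|VP\|\lesssim\delta\sigma^2$. For the fourth, $\|V^3\|/g^2\lesssim\delta\omega$. Also $\|U\nu U-\nu\|\lesssim\delta\omega$, because $\|\nu\|\lesssim\omega$.

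In view of (\ref{Vsq}), it remains to show that $[U\mu U-\mu]\lesssim\delta$. Since $\|\mu^{1/2}M^{-1/2}\|\le1$, it suffices to prove
$$\|\mu^{1/2}VM^{-1/2}\|\lesssim\delta g .$$
Write $V=WP+WQ-a$. The term $a$ commutes with $\mu$ and contributes $\lesssim\sigma$. The term $WQ$ contributes $\lesssim\sigma$ by (\ref{basic}). Finally, apply (\ref{hoeff}) to $\Xi_e=\mu^{1/2}W_eP$, where $W_e$ is the block of $W$ on $e$. Here $\Xi_e\Xi_e^*\preceq2\|P\|_\row^2\,\mu I_e$ and $\sum_e\Xi_e^*\Xi_e=P\operatorname{diag}(\sum_jB_{ij}\mu_j)P$. By (\ref{bad}), $\|\mu^{1/2}WP\|\lesssim\delta\sigma\sqrt g=\delta g\sqrt\omega$. As $\|M^{-1/2}\|\le\omega^{-1/2}$, this term contributes $\lesssim\delta g$.
\end{proof}

\subsection{Comparison with the true dual solution}
Let $\OPT$ be the value of (\ref{sdp}). By strong duality there is a real diagonal matrix $\Lambda$ such that $S=\Lambda-H\succeq0$, and a feasible $X$ is optimal if and only if $SX=0$. For every optimal $X$ we then have $\Lambda_i=\re(HX)_{ii}$. The difference $\zeta=S-S_0$ is diagonal:
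\begin{equation}
\label{zeta}
\zeta_i=\Lambda_i-D_i-a_i-\nu_i+\mu_i .
\end{equation}
We call a matrix $x$ with unit rows {\em nearly optimal} if $\langle x,Hx\rangle\ge\OPT-\delta\omega n$. We now require that $y$ has unit rows, and that $(y,\mu)$ approximately satisfies the optimality conditions of the penalized program:
\begin{equation}
\label{A3}
0\preceq\mu\preceq M,\qquad T\succeq-\Ot(\delta)M,\qquad\langle y,Ty\rangle\lesssim\delta\omega n .
\end{equation}

\begin{lemma}
\label{lem:dual}
With high probability, every nearly optimal $x$ satisfies
\begin{equation}
\label{near}
\|x\|_M^2\lesssim\omega n,\qquad\langle x,S_0x\rangle\lesssim\delta\omega n,
\end{equation}
and for every optimal $x$ and every $f$ of the same size,
\begin{equation}
\label{weak}
|\langle f,\zeta x\rangle|\lesssim\sqrt{\delta\omega n}\,\|f\|_M,\qquad\sum_i\zeta_i^2\lesssim\delta\sigma^2n .
\end{equation}
\end{lemma}

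\begin{proof}
From $W=PWP+QW+PWQ$, (\ref{basic}) and (\ref{first}), every $f$ satisfies
$$|\langle f,Wf\rangle|\lesssim\delta\|f\|_M^2+\sqrt\omega\|f\|_F\|f\|_M .$$
Comparing $x$ with $\one$ gives $\langle x,Lx\rangle\le\langle x,Wx\rangle-\langle\one,W\one\rangle+\delta\omega n$. Hence $\|x\|_M^2\lesssim\delta\|x\|_M^2+\sqrt{\omega n}\|x\|_M+\omega n$, which is the first bound in (\ref{near}).

We have $T\preceq M$. By Lemma \ref{lem:conj} and (\ref{A3}), there is a positive $\delta'\lesssim\delta$ for which $S_1=S_0+\delta'M$ satisfies
$$0\preceq S_1\preceq\Ot(1)M .$$
Also $\|y\|_M^2\le\langle y,Ty\rangle+\tr\mu+\omega n\le3\omega n$, so the same lemma gives $\langle Uy,S_1Uy\rangle\lesssim\delta\omega n$.

The choice of $a$ makes $\langle y_i,(Vy)_i\rangle=0$. By (\ref{rows}), the rows of $Uy$ therefore have norm $1+\Ot(\omega/g)$. Let $x^0$ be obtained by normalizing these rows. Then
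$$\|x^0-Uy\|_M^2\lesssim gn(\omega/g)^2\le\delta^2\omega n,$$
and the triangle inequality for the form $S_1$ gives $\langle x^0,S_0x^0\rangle\le\langle x^0,S_1x^0\rangle\lesssim\delta\omega n$. On matrices with unit rows, $\langle x,S_0x\rangle$ equals a constant minus $\langle x,Hx\rangle$. This proves the second bound in (\ref{near}).

If $x$ is optimal, then $\zeta x=-S_0x=-S_1x+\delta'Mx$. The Cauchy-Schwarz inequality for $S_1$ and for $M$, together with (\ref{near}), gives the first bound in (\ref{weak}). Taking $f=\zeta x$ and using $\|M\|\le5g$ gives the second.
\end{proof}

\section{Analysis of the semidefinite program in general}
\label{sec:general}

Lemma \ref{lem:dual} locates the dual solution. To locate the primal solution we use the convexity of $\OPT$ as a function of the outliers at one vertex.

\begin{proposition}
\label{prop:primal}
Under the assumptions of Section \ref{sec:cert}, including (\ref{A3}), and for $\kappa>0$,
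$$\EE\sup_X\|X-Y\|_F^2\lesssim\delta^{1/2}\,\frac\omega\kappa\,n^2,$$
where $X$ ranges over the solutions of the SDP.
\end{proposition}

\begin{proof}
Choose measurably a solution $X=xx^*$ that is farthest from $Y$, and let $t_i=\re(W(X-Y))_{ii}$. By (\ref{zeta}),
$$t_i=\zeta_i+\re(LX)_{ii}+\nu_i-\mu_i .$$
The numbers $\re(LX)_{ii}$ are nonnegative and sum to $\langle x,Lx\rangle$. So Lemma \ref{lem:dual} gives $\sum_i|t_i|\lesssim\delta^{1/2}\sigma n+\omega n$ with high probability. Since $\omega\le\delta\sigma$, and $|t_i|\le2n$ always,
\begin{equation}
\label{tsum}
\sum_i\EE|t_i|\lesssim\delta^{1/2}\sigma n .
\end{equation}

Fix $i$. Condition on the bad graph and on all phases except the vector $\eta=(W_{ij})_{j:B_{ij}=1}$. Regard $\OPT$ as a function of $\eta\in\mathbb{C}^{b_i}$, and set
$$\Phi(\eta)=\tfrac12\left(\OPT(\eta)-\OPT(0)\right)-\re\sum_j\eta_jY_{ij}.$$
This function is convex and vanishes at $0$. The vector $\xi=(X_{ij}-Y_{ij})_{j:B_{ij}=1}$ is a subgradient at $\eta$, and $\langle\xi,\eta\rangle=t_i$. Hence $\Phi(\eta)\le t_i$. Jensen's inequality gives $\EE\Phi(\eta)\ge0$, and so $\EE|\Phi(\eta)|\le2\EE|t_i|$. If $\eta'$ is an independent copy of $\eta$, then
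$$\langle\xi,\eta'\rangle\le\Phi(\eta')-\Phi(\eta)+t_i .$$
The left side has mean zero, so $\EE|\langle\xi,\eta'\rangle|\le10\,\EE|t_i|$. Khintchine's inequality in $\eta'$ now gives $\EE|\xi|\le C\,\EE|t_i|$.

Since $|\xi|^2\le2\sqrt{b_i}\,|\xi|$, summing over $i$ and using (\ref{bad}) and (\ref{tsum}) yields
$$\EE\sum_{i,j}B_{ij}|X_{ij}-Y_{ij}|^2\lesssim\delta^{1/2}\sigma^2n .$$
It remains to pass from the bad edges to all pairs. The matrix with entries $|X_{ij}-Y_{ij}|^2$ is the difference of $X\circ\bar X+Y\circ Y$ and $2(\re X)\circ Y$. Both are positive semidefinite with trace $2n$. Replacing $B$ by $\frac bnJ$ therefore changes the sum by at most $4n\|B-\frac bnJ\|$, whose expectation is $\lesssim\delta\sigma^2n$. Since $\sigma^2/b=\omega/\kappa$, the proof is complete.
\end{proof}

{\em Proof of Theorem \ref{thm:general}.} Take $\omega=\kappa$. Then (\ref{A1}) holds, with $g=b/\kappa\le\delta^2n$. We may assume that $n$ is large and $\delta\le(\log n)^{-C_0}$, since otherwise the bound is trivial for large $C$.

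We have $P=A/g+E$ with $E$ diagonal and $\|E\|\le\delta$. Writing $M^{-1/2}=PM^{-1/2}+QM^{-1/2}$ in the term containing $E$, we get
$$\|PM^{-1/2}\|_\row\le\sqrt{2/(g\kappa)}+\delta\left(\|PM^{-1/2}\|_\row+2g^{-1/2}\right).$$
This gives (\ref{A2}). The solution $Y=yy^T$ of (\ref{pen}) and its multiplier satisfy (\ref{A3}), by (\ref{mu}). Proposition \ref{prop:primal} now applies. \quad$\Box$

\medskip

The same tools show that $\Theta$ can lose its overlap with the truth while the top eigenvector of $H$ keeps it. Let the good graph in Theorem \ref{thm:general} be regular and connected, with $\delta\le(\log n)^{-C_0}$. Apply Lemma \ref{lem:conj} with $y=0$ and $\mu=0$. Then $\nu_i=b_i/g=(1+\Ot(\delta))\kappa$ by Bernstein's inequality, so
$$\left[\,U((g+\kappa)I-H)U-L\,\right]\lesssim\delta .$$
Let $v$ be a unit top eigenvector of $H$, and put $\phi=U^{-1}v$. Comparing $v$ with the test vector $U\one$ gives $\langle\phi,L\phi\rangle\lesssim\delta\kappa$. Hence, with high probability,
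\begin{equation}
\label{eig}
1-\frac1n|\one^Tv|^2\lesssim\frac{\delta\kappa}\Delta+\delta^2 .
\end{equation}

For example, place the vertices on a ring and join each one to its $g\sim n^{0.7}$ nearest neighbors. Let $\kappa\sim n^{0.15}$ and $\delta=\kappa^{-1/2}$. For every fixed $j$, the $j$ smallest nonzero eigenvalues of $L$ are of order $g^3/n^2\sim n^{0.1}$. So the right side of (\ref{eig}) tends to zero, and so does $\lambda/\kappa$ in (\ref{water}). The correlation of $v$ with the truth tends to one, whereas $z^*\Theta z/n^2\to0$ in probability.

\section{Analysis of the small-world model}
\label{sec:sphere}

We now prove Theorem \ref{thm:sphere}. Constants may depend on $\alpha$, $k$ and $\tau_*$. Put
$$\Delta_0=pd^2/n,\qquad\omega=(\tau+1)\Delta_0,\qquad\delta=n^{-\alpha/4}.$$
The range of $d$ forces $\alpha\le1/3$. Since $\tau$ is bounded, either $p\ge1/2$ or $p^2d^2\ge cn$. In both cases
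\begin{equation}
\label{scales}
pd\ge cn^{1/3},\qquad\Delta_0\,pd\ge cn^{\alpha},\qquad\frac{\Delta_0}{pd}=\frac dn\le n^{-\alpha}.
\end{equation}

\subsection{The good graph}
Give $S^2$ the uniform measure of total mass $n$. By \cite[Theorem 2]{GGHS}, with probability tending to one the sphere can be partitioned into cells $\Omega_i$ of measure one, such that $\Omega_i$ lies within distance $r_0=C(\log n)^{3/4}n^{-1/2}$ of $\beta_i$. We work on this event.

Let $h$ be the radius of the neighborhoods, so that $1-\cos h=2d/n$. Then $r_0/h\lesssim d^{-1/2}$, and the neighborhood $N_i$ of $i$ in $G_0$ has $(1+\Ot(d^{-1/2}))d$ elements. By Bernstein's inequality, $g$ and all the $D_i$ equal $(1+\Ot((pd)^{-1/2}))pd$. If $G_0$ has $m$ edges, then $m_{bad}$ is binomial with mean $\tau pm\Delta_0$, and $pm\Delta_0\ge n$. Therefore
\begin{equation}
\label{kappa}
\kappa=(\tau+\Ot(\delta))\Delta_0 .
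\end{equation}
With (\ref{scales}), this verifies (\ref{A1}). Note also that $\omega n$ is of order $gd$.

As in \cite{BIK,GGHS}, we compare the graph with the sphere through quadratic forms. For $f\in\mathbb{C}^n$ let $\tilde f$ be equal to $f_i$ on $\Omega_i$, so that $\|\tilde f\|_{L^2}=\|f\|$. Let $u_l$ be the component of a function $u$ in the spherical harmonics of degree $l$. The Funk-Hecke theorem, used as in \cite{Singer}, gives
$$\mathcal{E}_r(u):=\frac p2\iint_{\mathrm{dist}(\beta,\beta')<r}|u(\beta)-u(\beta')|^2=\sum_l\gamma_l(r)\|u_l\|^2,$$
where $\gamma_l(r)=\frac{np}2\int_{\cos r}^1(1-P_l(t))\,dt$. The Laplacian $L_0$ of $G_0$ satisfies
\begin{equation}
\label{forms}
\mathcal{E}_{h-2r_0}(\tilde f)\le p\langle f,L_0f\rangle\le\mathcal{E}_{h+2r_0}(\tilde f).
\end{equation}
For $r=h\pm2r_0$ we have
\begin{equation}
\label{gamma}
\begin{array}{ll}
\gamma_l(r)=\left(\binom{l+1}2+\Ot(\delta)\right)\Delta_0 & \mbox{for each fixed } l,\\[2pt]
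c\Delta_0\min(l^2,h^{-2})\le\gamma_l(r)\le Cpd & \mbox{for all } l.
\end{array}
\end{equation}
The upper bound follows from $|P_l|\le1$. The first line, and the lower bound for $lh\le c$, follow from
$$1-P_l(t)=\tbinom{l+1}2(1-t)\left(1+O(l^2(1-t))\right).$$
For $c\le lh\le C$, restrict the integral to angles below $c/(2l)$ and use the same expansion. For $lh\ge C$, the bound $|P_l(\cos\vartheta)|\le(l\sin\vartheta)^{-1/2}$ \cite[Theorem 7.3.3]{Szego} gives $|P_l(\cos\vartheta)|\le\frac12$ for $r/2\le\vartheta\le r$.

\begin{lemma}
\label{lem:split}
With probability tending to one, $[L-pL_0]\lesssim\delta$, condition (\ref{A2}) holds, and every matrix $f$ with $n$ rows splits as $f=f^\flat+f^\sharp$ with
\begin{equation}
\label{split}
\|f^\flat\|_\row^2\lesssim\frac{\|f\|_M^2}{\omega n},\qquad\|f^\sharp\|_F^2\le C\frac{\|f\|_M^2}g,\qquad\|f^\flat\|_M\le C\|f\|_M .
\end{equation}
\end{lemma}

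\begin{proof}
It is enough to split each column. Let $u=\sum_{l\le1/h}\tilde f_l$, let $f_i^\flat$ be the average of $u$ over $\Omega_i$, and put $M_0=pL_0+\omega I$. The addition theorem gives $\|\tilde f_l\|_\infty^2\le\frac{2l+1}n\|\tilde f_l\|^2$. By (\ref{forms}) and (\ref{gamma}),
$$\|u\|_\infty^2\le\frac1n\sum_{l\le1/h}\frac{2l+1}{1+l^2}\ \sum_{l\le1/h}(1+l^2)\|\tilde f_l\|^2\lesssim\frac{\langle f,M_0f\rangle}{\omega n},$$
$$\|f^\sharp\|^2\le\sum_{l>1/h}\|\tilde f_l\|^2\le\frac{C\langle f,M_0f\rangle}{pd}.$$
In particular $|f_i-f_j|^2\lesssim\langle f,M_0f\rangle/(pd)$ for all $i,j$.

The matrix $M_0^{-1/2}LM_0^{-1/2}$ is thus a sum of independent positive semidefinite matrices, one for each edge of $G_0$, each of norm $\lesssim1/(pd)$. Its mean is at most $I$. As in spectral sparsification \cite{SS}, the matrix Bernstein inequality shows that it is within $\Ot((pd)^{-1/2})$ of its mean. This proves $[L-pL_0]\lesssim\delta$ and lets us replace $M_0$ by $M$ above. The last bound in (\ref{split}) follows from the second, since $\|M\|\le5g$.

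Finally, the rows of $P$ have $\ell_1$ norm at most $3$ and $\ell_2$ norm $\lesssim g^{-1/2}$. Hence $|(Pf)_i|\lesssim\|f^\flat\|_\row+g^{-1/2}\|f^\sharp\|\lesssim\|f\|_M/g$ for every vector $f$, which implies (\ref{A2}).
\end{proof}

\subsection{The approximate solution}
We now fix the points and the good graph, assuming the above estimates. Let $\mathcal{V}$ be the span of the spherical harmonics of degree less than $k$, and let $Ru=(u(\beta_i))_i$. Since $\mathcal{V}$ is a fixed finite-dimensional space of smooth functions,
\begin{equation}
\label{restrict}
\|\widetilde{Ru}-u\|\le Cr_0\|u\|\qquad\mbox{for }u\in\mathcal{V}.
\end{equation}
Let $y$ be the $n\times k^2$ matrix whose columns are $\sqrt{nw_l}\,Ru$, where $u$ runs through a real orthonormal basis of the harmonics of each degree $l<k$. By the addition theorem $Y_{ij}=K_\tau(\langle\beta_i,\beta_j\rangle)$, so $y$ has unit rows. By (\ref{restrict}),
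\begin{equation}
\label{gram}
\frac{y^Ty}n=\operatorname{diag}(w_l)+O(r_0),\qquad\frac{\langle f,Yf\rangle}n=\sum_{l<k}w_l\|\tilde f_l\|^2+O(r_0)\|f\|^2,
\end{equation}
where each $w_l$ is repeated $2l+1$ times on the diagonal. Our assumption on $\tau_*$ gives $w_l\ge c$ for $l<k$, and $s\le\binom{k+1}2-c$. Take $\mu=s\Delta_0I$. Since $s\le\tau$, we have $0\preceq\mu\preceq M$. Let $\Pi$ be the orthogonal projection onto the range of $y$.

\begin{lemma}
\label{lem:gap}
The pair $(y,\mu)$ satisfies (\ref{A3}), and for all $f$,
\begin{equation}
\label{gap}
\|f-\Pi f\|_M^2\le C\langle f,Tf\rangle+\Ot(\delta)\|f\|_M^2 .
\end{equation}
\end{lemma}

\begin{proof}
It is enough to consider vectors. By (\ref{kappa}), (\ref{forms}), (\ref{gram}) and Lemma \ref{lem:split},
$$\langle f,Tf\rangle\ge\sum_l\left(\gamma_l(h-2r_0)+(\tau w_l-s)\Delta_0\right)\|\tilde f_l\|^2-\Ot(\delta)\|f\|_M^2 .$$
By (\ref{weights}) and (\ref{gamma}), the coefficient is $\Ot(\delta\omega)$ for $l<k$ and at least $c\omega$ for $l\ge k$. By (\ref{restrict}), $\|f-\Pi f\|\le\|\sum_{l\ge k}\tilde f_l\|+Cr_0\|f\|$. So there is a positive $\delta'\lesssim\delta$ for which $T_1=T+\delta'M$ satisfies
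\begin{equation}
\label{T1}
\langle f,T_1f\rangle\ge c\omega\|f-\Pi f\|^2 .
\end{equation}

Next let $f=Ru$ with $u\in\mathcal{V}$. Then
$$\mathcal{E}_{h+2r_0}(\tilde f-u)\le Cpd\,r_0^2\|u\|^2\lesssim\delta^2\omega\|f\|^2 .$$
The upper bound in (\ref{forms}) and the same computation now give $\|f\|_M^2\le C\omega\|f\|^2$ and $\langle f,T_1f\rangle\lesssim\delta\omega\|f\|^2$. Together with (\ref{T1}), this proves (\ref{A3}).

For general $f$ put $f'=f-\Pi f$. From $T_1\succeq M-2\omega I$ and (\ref{T1}) we get $\|f'\|_M^2\le C\langle f',T_1f'\rangle$. As $T_1\succeq0$, the right side is at most $2C\langle f,T_1f\rangle+2C\langle\Pi f,T_1\Pi f\rangle$. The last term is $\lesssim\delta\omega\|f\|^2$, and (\ref{gap}) follows.
\end{proof}

All the results of Section \ref{sec:cert} now apply. Combining (\ref{gap}) with Lemma \ref{lem:conj}, we find that with high probability, for all $f$ and $\phi=U^{-1}f$,
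\begin{equation}
\label{gapS}
\|\phi-\Pi\phi\|_M^2\le C\langle f,S_0f\rangle+\Ot(\delta)\|f\|_M^2 .
\end{equation}
Apply this to a nearly optimal $x$, and write $\Pi U^{-1}x=y\Gamma$. By (\ref{near}) and (\ref{gram}),
\begin{equation}
\label{struct}
x=y\Gamma+\frac1gVy\Gamma+\psi,\qquad\|\Gamma\|_F\le C,\qquad\|\psi\|_M^2\lesssim\delta\omega n .
\end{equation}

We can already prove (\ref{shape}), simultaneously for all solutions. For $k\ge2$ the ratio $\omega/\kappa$ is bounded, so it follows from Proposition \ref{prop:primal} and Markov's inequality. For $k=1$ we may take $y=\one$, and (\ref{struct}) gives $\|X-J\|_F^2\le\sum_{i,j}|x_i-x_j|^2\lesssim\delta n^2$. By (\ref{gram}), $Y$ has $k^2$ eigenvalues that are at least $cn$. Hence every solution has rank at least $k^2$.

\subsection{The exact rank}
To exclude further eigenvalues, however small, we show that $\dim\ker S\le k^2$. The estimates (\ref{weak}) alone would allow an additional null vector concentrated on a few vertices. The next lemma rules this out.

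\begin{lemma}
\label{lem:point}
With probability tending to one, $\min_i\zeta_i\ge-\Ot(\delta g)$.
\end{lemma}

\begin{proof}
We first show that every nearly optimal $x$ is almost constant on every neighborhood. In (\ref{struct}), we have $|y_j-y_i|\le Ch\le C\delta$ for $j\in N_i$, and the rows of $Vy\Gamma/g$ have norm $\lesssim\delta$. By (\ref{split}), $\|\psi^\flat\|_\row^2\lesssim\delta$ and $\|\psi^\sharp\|_F^2\lesssim\delta d$. Therefore $\sum_{j\in N_i}|x_j-y_i\Gamma|^2\lesssim\delta d$. Since the rows are unit vectors, their average $\bar x$ over $N_i$ satisfies
\begin{equation}
\label{align}
1-|\bar x|^2\lesssim\delta .
\end{equation}

Fix $i$. Let $x'$ be an optimal factor for the SDP with vertex $i$ deleted, chosen as a function of the remaining matrix, and let $\OPT'$ be its value. Put $v=\sum_{j\ne i}H_{ij}x'_j$. Restricting a solution of the full problem gives $\OPT\le\OPT'+2\Lambda_i$. Extending $x'$ by a unit row in the direction of $v$ gives $\OPT\ge\OPT'+2|v|$. Thus
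$$\Lambda_i\ge|v| .$$
The extension falls short of $\OPT$ by at most $2\Lambda_i\le2(D_i+b_i)\lesssim\delta^2\omega n$. It is therefore nearly optimal, and the average $\bar x$ of $x'$ over $N_i$ satisfies (\ref{align}).

To bound $|v|$ we return to the joint law of the good and bad graphs. Condition only on the points, on all edges and phases not incident to $i$, and on $D_i$. This fixes $x'$ and $b_i$. The probability of a configuration of good and bad edges depends only on the number of good edges, so the good neighbors of $i$ form a uniformly random subset of $N_i$ of size $D_i$. Given all the edges, the phases of the bad edges at $i$ are independent and uniform. Hoeffding's inequalities, for sampling without replacement and for independent variables \cite{Hoeffding}, give with high probability, for all $i$,
$$\langle\bar x,v\rangle\ge D_i|\bar x|^2-C\sqrt{(D_i+b_i)\log n}.$$
On the intersection of this event with the previous ones, $\Lambda_i\ge|v|\ge\langle\bar x,v\rangle\ge D_i-\Ot(\delta g)$. The lemma follows from (\ref{zeta}), because $|a_i|+\nu_i\lesssim\delta g$ and $\mu_i\ge0$.
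\end{proof}

{\em End of the proof of Theorem \ref{thm:sphere}.} We claim that
\begin{equation}
\label{form}
\zeta\succeq-\Ot(\delta^{1/2})M .
\end{equation}
Let $f$ be a vector with $\|f\|_M=1$, and write $u=f^\flat$, $v=f^\sharp$. We bound the three terms of $\sum_i\zeta_i|u_i+v_i|^2$. By Lemma \ref{lem:point} and (\ref{split}),
$$\sum_i\zeta_i|v_i|^2\ge-\Ot(\delta).$$
By (\ref{weak}) and (\ref{split}),
$$\Big|\sum_i\zeta_i\bar u_iv_i\Big|\le\|u\|_\infty\Big(\sum_i\zeta_i^2\Big)^{1/2}\|v\|\lesssim\frac{\sqrt{\delta\sigma^2n}}{\sqrt{\omega ng}}=\delta^{1/2}.$$
For the remaining term, let $x$ be optimal and let $f'$ have rows $|u_i|^2x_i$. Then $\sum_i\zeta_i|u_i|^2=\langle f',\zeta x\rangle$. From
$$|f'_i-f'_j|\le2\|u\|_\infty|u_i-u_j|+\|u\|_\infty^2|x_i-x_j|$$
we get $\|f'\|_M\le C(\|u\|_\infty\|u\|_M+\|u\|_\infty^2\|x\|_M)\lesssim(\omega n)^{-1/2}$. By (\ref{weak}) this term is also $\Ot(\delta^{1/2})$, which proves (\ref{form}).

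Now suppose that $Sf=0$. Then $\langle f,S_0f\rangle=-\langle f,\zeta f\rangle\lesssim\delta^{1/2}\|f\|_M^2$. By (\ref{gapS}), $\phi=U^{-1}f$ satisfies
$$\|\phi-\Pi\phi\|_M^2\lesssim\delta^{1/2}\|\phi\|_M^2 .$$
So $\Pi\phi=0$ implies $f=0$. The map $\Pi U^{-1}$ is thus injective on $\ker S$, and $\dim\ker S\le k^2$. It follows that every solution has rank exactly $k^2$ and range $\ker S$.

Finally, suppose that there are two distinct solutions. All matrices on the line through them have unit diagonal and are annihilated by $S$. The feasible set is compact, so this line contains a last feasible point. That point is a solution, and it is singular on $\ker S$, which is a contradiction. \quad$\Box$

\subsection{Recovering the angles and the points}
We keep the assumptions of Theorem \ref{thm:sphere}. By (\ref{shape}) and (\ref{gram}), the nonzero eigenvalues of $\Theta/n$ form clusters of sizes $1,3,\ldots,2k-1$ at the separated values $w_0>\cdots>w_{k-1}$. By the Davis-Kahan theorem, the corresponding spectral projections are within $o(1)$ of those of $ZYZ^*$.

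In particular, a unit top eigenvector $v$ of $\Theta$ is within $o(1)$ of $z/\sqrt n$, after a choice of global phase. The rounding of \cite{Singer} sets $\hat z_i=v_i/|v_i|$, and $|\hat z_i-z_i|\le2|\sqrt nv_i-z_i|$. Hence $\frac1n\|\hat z-z\|^2\to0$ in probability, whether or not the relaxation is tight.

For $k\ge2$, let $\Pi_1$ be the projection onto the next three eigenvectors of $\Theta$. The harmonics of degree one are the coordinate functions, so in probability
$$\frac1{n^2}\sum_{i,j}\Big|\frac n3\,\overline{\hat z_i}\,(\Pi_1)_{ij}\,\hat z_j-\langle\beta_i,\beta_j\rangle\Big|^2\to0 .$$
The solution therefore yields the Gram matrix of the hidden points. It does so only because of the outliers, since without them $\Theta=zz^*$ does not depend on the points at all.

Table \ref{tab} compares the theorem with the ranks reported in \cite{Singer}. Those instances have good degrees between $4.5$ and $30$ and are far from the asymptotic regime, so only rough agreement can be expected. We have not run new experiments.

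\begin{table}[h]
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
$p$ & 1 & 0.7 & 0.4 & 0.3 & 0.2 & 0.15\\
\hline
$\tau$ & 0 & 0.14 & 0.83 & 1.73 & 4.44 & 8.40\\
rank reported in \cite{Singer} & 1 & 1 & 3 & 3 & 4 & 5\\
limiting rank at this $\tau$ & 1 & 1 & 1 & 4 & 4 & 4\\
\hline
\end{tabular}
\end{center}
\caption{Observed ranks for $n=200$ and $d=30$, and the limits given by Theorem \ref{thm:sphere}.}
\label{tab}
\end{table}

\section{Connection with tightness, biquadratic exchange and contrastive learning}
\label{sec:related}

For the complete graph with additive Gaussian noise, Bandeira, Boumal and Singer \cite{BBS} proved tightness up to a noise level of order $n^{1/4}$. Zhong and Boumal \cite{ZB} extended this to order $\sqrt{n/\log n}$, so that a logarithmic signal-to-noise ratio per vertex suffices. Zhang \cite{Zhang} studied the distance between the relaxed and unrelaxed solutions at higher noise. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} predicted the error of the SDP in mean-field models by methods of statistical physics. The dual matrix $S$ is the standard one in this literature, and the deletion of a vertex in Lemma \ref{lem:point} is a leave-one-out argument in the spirit of \cite{ZB}. The loss of tightness found here is not caused by a low signal-to-noise ratio per vertex. At $\tau=1$ that ratio, $g^2/b$, is of order $n/d\ge n^\alpha$.

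For general graphs, the closest results we know are those of McRae and Boumal \cite{MB}, stated for orthogonal groups. Let $\varrho$ be the operator norm of the noise divided by the spectral gap of the measurement graph. For a fixed group, they prove tightness when $\varrho\le cn^{-1/2}$, and they bound the excess rank by $C\varrho^2n$. Their results hold for arbitrary noise. In Theorem \ref{thm:sphere} with $\tau_*>0$, however, $\varrho$ is of order one, and the rank bound is of order $n$. We are not aware of an earlier determination of the exact rank and the range of the solution for a random angular synchronization model in which the relaxation is not tight.

The heuristic of Section \ref{sec:pen} has a precedent in magnetism. Henley \cite{Henley} and Slonczewski \cite{Slon} observed that quenched randomness in the couplings of vector spins produces, at second order, a biquadratic interaction that favors non-collinear spins. The penalty $\sum_{i,j}|Y_{ij}|^2$ is an interaction of this kind. Likewise, the change of variables by $U$ is a version of second-order perturbation theory, similar to the Schrieffer-Wolff transformation \cite{SW}.

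Written in terms of the rows $y_i$, the objective in (\ref{pen}) attracts the endpoints of good edges and penalizes the squared inner products of random pairs. Apart from the unit norm constraint and the weights, it is the spectral contrastive loss of HaoChen, Wei, Gaidon and Ma \cite{HWGM}, whose minimizers they showed to be spectral embeddings. Theorem \ref{thm:general} says that the SDP minimizes such a loss without being designed to, with the outliers in the role of negative samples.

\section{Summary and Further Questions}
\label{sec:summary}

We described the solution of the angular synchronization SDP, on both sides of the tightness threshold, when the outliers are placed uniformly at random. On nearly regular good graphs, in the range of Theorem \ref{thm:general}, the outliers act as a Frobenius norm penalty whose strength is the ratio of bad to good measurements. In the small-world model, in the range of Theorem \ref{thm:sphere}, this penalty brings the spherical harmonics into the solution one degree at a time, and the rank is a perfect square.

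Our exact rank result is specific to the sphere. Its proof uses the fact that, in two dimensions, the first bound in (\ref{split}) loses only a logarithm. For general graphs we have proved closeness in mean square only, and we do not know whether (\ref{threshold}) is always the threshold for exact tightness. We have also left out the critical values $\tau_*=1,9,36,\ldots$. There we expect the $2k+1$ new eigenvectors to enter one by one within a narrow window, which would account for intermediate ranks such as those in Table \ref{tab}.

\end{document}
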